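\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Purity estimation with limited feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Separable measurements on $N$ copies of a qubit can estimate its purity as well as joint measurements, provided that later measurements are adapted to earlier outcomes. We determine how many bits of feedback this takes. The threshold is $\frac13\log_2N-\log_2\ln N$ for the Bures prior, but only $\log_2\ln\ln N$ for the hard-sphere prior, which governs the estimation of two-qubit entanglement. At and below the threshold we obtain the optimal fidelity with its exact leading constant. A single broadcast turns out to be as good as a separate, fully adaptive message to each detector. Full state estimation and equatorial states are also treated.
\end{abstract}
\maketitle

A quantum measurement can often be improved by letting it depend on the outcomes of earlier ones. This dependence must be carried by a classical signal that reaches the apparatus before the next system does. It is natural to regard that signal as a resource and to ask how much of it a given task consumes. This Letter answers the question for one of the simplest tasks in which adaptation is known to matter.

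The task is to estimate the purity $r=|\vec r|$ of a qubit state $(\openone+\vec r\cdot\vec\sigma)/2$ from $N$ copies, when the direction $\vec n=\vec r/r$ is unknown. Bagan, Ballester, Mu\~noz-Tapia and Romero-Isart~\cite{source} found that the best joint measurement has average fidelity
\begin{equation}
F^{\max}=1-\frac1{2N}+o(N^{-1}), \label{joint}
\end{equation}
and that separable measurements reach the same value. Their protocol, which builds on~\cite{gm}, estimates $\vec n$ from part of the sample and measures the rest along the estimated axis. According to their error estimate, that axis has to be specified with about $\frac23\log_2N$ bits for the Bures prior, and $\frac12\log_2N$ bits for the hard-sphere prior. We show that half as many suffice in the first case and that a triple logarithm suffices in the second. Neither can be improved.

Earlier work has mostly compared unlimited feedback with none. With the Bures prior, tomography along fixed orthogonal axes has infidelity of order $N^{-3/4}$~\cite{local}, and one adaptive step restores the order $N^{-1}$~\cite{source,gap}. Similar gaps are known for nearly pure states and in higher dimensions~\cite{mahler,fbk,chen,lee}. Zhu~\cite{zhu} showed that the isotropic measurement is the best nonadaptive one for the orientation-averaged asymptotic error, and that even its scaled Bures error diverges at pure states. The special behavior of that measurement was also noticed in~\cite{fbk}. Adaptive choice from a restricted set of measurements appears in~\cite{ln}, in bounds on the dimension dependence of tomography. To our knowledge, the trade-off between fidelity and the amount of feedback has not been determined before.

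Our results also bear on entanglement. For a pure two-qubit state, estimating the entanglement amounts to estimating the purity of one party~\cite{atv}, and a Haar-random state induces the hard-sphere prior~\cite{zs}. The triple logarithm is thus the feedback needed to estimate this entanglement optimally by separable measurements on one side.

We begin by stating the results. We then prove that no protocol does better and construct one that does as well. Two variations of the problem close the Letter.

As in~\cite{source}, a guess $R$ is scored by $f=rR+\sqrt{1-r^2}\sqrt{1-R^2}$, the direction $\vec n$ is isotropic, and $r$ has density
\begin{equation}
w(r)=c_\lambda\frac{r^2}{(1-r^2)^\lambda},\qquad c_\lambda=\frac{4\,\Gamma(5/2-\lambda)}{\sqrt\pi\,\Gamma(1-\lambda)},\qquad \lambda<1 .
\end{equation}
The hard-sphere and Bures priors are $\lambda=0$ and $\lambda=1/2$. We work with the smaller eigenvalue $p=(1-r)/2$. Its density is $W(p)=Ap^{-\lambda}[1+O(p)]$, with $A=2^{1-2\lambda}c_\lambda$. If $p=\sin^2\alpha$ and $\hat p=(1-R)/2=\sin^2\beta$, then $1-f=2\sin^2(\alpha-\beta)$, whence
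\begin{equation}
2(\sqrt{\hat p}-\sqrt p)^2\le 1-f\le\frac{2(\sqrt{\hat p}-\sqrt p)^2}{1-p\vee\hat p}. \label{hell}
\end{equation}
Here $\vee$ denotes the maximum. Below, $\langle\cdots\rangle$ denotes an average, and $C,c$ are positive constants that depend at most on $\lambda$.

Feedback is counted as follows. The copies are measured one after another, each by its own detector. Every detector holds a menu of $K$ single-qubit POVMs. The menus are arbitrary and may depend on shared randomness, but they are fixed before the experiment. A message of $b=\log_2K$ bits, which may be any function of all earlier outcomes, tells the detector which entry to use. At the end all outcomes go to an analyst, who computes $R$. This final readout is not counted, since even nonadaptive protocols ($K=1$) need it. Let $F_{N,K}$ be the supremum of the average fidelity over such protocols, and let $K=K(N)$. Our main results are these.

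({\em i\/}) The bound~(\ref{joint}) is attained, i.e., $N(1-F_{N,K})\to1/2$, if and only if $K/K^*\to\infty$, where
\begin{equation}
K^*=\begin{cases}1,&\lambda<0,\\ \ln\ln N,&\lambda=0,\\ N^{\lambda/(2-\lambda)}/\ln N,&0<\lambda<1.\end{cases} \label{Kstar}
\end{equation}

({\em ii\/}) If $0\le\lambda<1$ and $K\le N^\gamma$ for some fixed $\gamma<1$, then
\begin{equation}
1-F_{N,K}=[1+o(1)]\left(\frac1{2N}+X\right),\qquad
X=\begin{cases}\dfrac{3\ln\ln N}{2NK},&\lambda=0,\\[2ex]
\dfrac{2AB_\lambda}{[NK\ln(N/K)]^{1-\lambda/2}},&0<\lambda<1.\end{cases} \label{main}
\end{equation}
With $Z$ a standard normal variable, the constant is
\begin{equation}
B_\lambda=\min_T\int_0^\infty dt\;t^{-\lambda}\big\langle[T(t+Z)-\sqrt t\,]^2\big\rangle . \label{B}
\end{equation}

({\em iii\/}) The optimal performance in ({\em i\/}) and ({\em ii\/}) is achieved with von Neumann measurements and a single message of $b$ bits, broadcast once to all remaining detectors.

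The minimizer in~(\ref{B}) is the posterior mean of $\sqrt t$, a continuous positive function that we call $T$ from now on. The minimum is positive. It is finite because the rule $y\mapsto\sqrt{y\vee0}$ has squared error at most $\min(|Z|,Z^2/t)$. For $\lambda\ge0$, ({\em i\/}) follows from ({\em ii\/}) with $\gamma>\lambda/(2-\lambda)$, because $F_{N,K}$ increases with $K$ and is bounded by~(\ref{joint}). We therefore assume $K\le N^\gamma$ throughout. Passing to subsequences, we may also assume that $K$ is either constant or tends to infinity.

%%%%%%%%%

We turn to the lower bound on the error. We fix all random seeds, refine every POVM to rank one, and reveal $\vec n$ to the analyst. Entry $k$ of menu $j$ is then of the form $(\openone+\vec m\cdot\vec\sigma)\mu_{jk}(d\vec m)$, where $\mu_{jk}$ is a probability measure of zero mean on the unit sphere. Its outcome has law $2q_p(x)\mu_{jk}(d\vec m)$, with
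\begin{equation}
x=\frac{1+\vec n\cdot\vec m}2,\qquad q_p(x)=p+(1-2p)x .
\end{equation}
The Fisher information about $p$ is $I_{jk}=2\int d\mu_{jk}\,(1-2x)^2/q_p(x)$. The integrand is convex in $x$, and $x\in[0,1]$ has mean $1/2$, so $I_{jk}\le1/[p(1-p)]$.

A short menu cannot come close to this value for most $\vec n$ when $p$ is small. The integrand is at most $1/(x+p)$ for $x\le1/2$, and at most $2$ otherwise. Hence
\[
\max_kI_{jk}\le4K+2\sum_k\int d\mu_{jk}\left[\frac1{x+p}-K\right]_+ .
\]
For each $\vec m$, an isotropic $\vec n$ makes $x$ uniform on $[0,1]$. Therefore
\begin{equation}
\Big\langle\max_kI_{jk}\Big\rangle_{\vec n}\le2K\left(2+\ln\frac1{Kp}\right)\qquad(Kp\le1). \label{menu}
\end{equation}
The scores of successive copies are martingale differences. The Fisher information $J(p)$ of the whole record, $\vec n$ included, is thus at most $N/[p(1-p)]$, and at most $N$ times the right side of~(\ref{menu}).

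To convert this into a bound on the fidelity we use a weighted van Trees inequality~\cite{vt}, whose derivation is short. Put $\mathbf g=(r,\sqrt{1-r^2})$ and $\mathbf R=(R,\sqrt{1-R^2})$. Then $1-f=|\mathbf R-\mathbf g|^2/2$ and $|\mathbf g'|^2=1/[p(1-p)]$, where primes denote $d/dp$. Let $0\le\chi\le1$ be a Lipschitz cutoff with compact support in $(0,1/2)$, and let $\bar J\ge J$ be smooth on that support. With $S$ the score, define $\mathbf c=\chi\mathbf g'/\bar J$ and $\mathbf U=\mathbf cS+(W\mathbf c)'/W$. Integration by parts gives $\int W\langle(\mathbf R-\mathbf g)\cdot\mathbf U\rangle=\int W\mathbf c\cdot\mathbf g'$. Since $|\mathbf R-\mathbf g|^2\ge2(\mathbf R-\mathbf g)\cdot\mathbf U-|\mathbf U|^2$, $\langle S\rangle=0$ and $2\chi-\chi^2\ge\chi$, we obtain
\begin{equation}
\int_{{\rm supp}\,\chi}\!dp\,W\langle1-f\rangle\ge\frac12\int\frac{W\chi\,dp}{p(1-p)\bar J}-\frac12\int\frac{|(W\mathbf c)'|^2}W\,dp . \label{vT}
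\end{equation}

Take first $\bar J=N/[p(1-p)]$ and a fixed $\chi$. The last term is $O(N^{-2})$. Letting $\chi$ increase to $1$, we see that the states with $p>1/\ln N$ contribute at least $[1-o(1)]/(2N)$ to $1-F$. If $K$ is constant, (\ref{menu}) allows us to halve this $\bar J$ on some interval $(0,p_K)$. Treating $(0,p_K)$ and $(p_K,1/2)$ separately gives $\liminf N(1-F_{N,K})\ge\frac12(1+\int_0^{p_K}W)$. This proves necessity in ({\em i\/}) for $\lambda<0$. For $\lambda\ge0$ it remains to show that the shell $p\le1/\ln N$ contributes at least $[1-o(1)]X$.

For $\lambda=0$, put $s=\ln(1/Kp)$ and $\bar J=2NK(2+s)$. Let $\chi$ vanish outside the interval $\ln\ln N\le s\le\frac12\ln(N/K)$, and rise to $1$ with unit slope in $s$ from both ends. Since $A=6$, the first term in~(\ref{vT}) is
\[
[1+o(1)]\,\frac3{2NK}\int\frac{\chi\,ds}{2+s}=[1+o(1)]\,\frac{3\ln\ln N}{2NK}.
\]
On the support of $\chi$ we have $p\ge(NK)^{-1/2}$ and $|(W\mathbf c)'|\le Cp^{-3/2}/(NK)$. The second term is therefore at most $C/(NK)$, which is negligible.

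For $\lambda>0$ the error comes from $p$ of order $\epsilon=[NK\ln(N/K)]^{-1/2}$, and the exact constant calls for a limit experiment. We put $p=\epsilon t$ and take averages under $t=1$. The likelihood ratio with respect to $t=1$ is
\[
\prod_j[1+(t-1)\xi_j],\qquad \xi_j=\epsilon\,\frac{1-2x_j}{q_\epsilon(x_j)} .
\]
Given $\vec n$, the $\xi_j$ are martingale differences bounded by $1$. Their conditional variances $v_j$ add up to at most $V=\epsilon^2\sum_j\max_kI_{jk}$, which is a function of $\vec n$ alone. We have $\ln(1/K\epsilon)\sim\frac12\ln(N/K)$. Using~(\ref{menu}) for $V$, and summing over all menu entries for the third moments, we find
\begin{equation}
\langle V\rangle\le1+o(1),\qquad
\sum_j\langle|\xi_j|^3\rangle\le2NK\epsilon^3\int_0^1\frac{dx}{q_\epsilon(x)^2}=\frac{2}{(1-\epsilon)\ln(N/K)}\to0 . \label{third}
\end{equation}

We help the analyst once more by supplying a variable $\zeta$ which, given everything else, is normal with variance $V'=V-\sum_jv_j$ and mean $(t-1)V'$. Let $Y=\zeta+\sum_j\xi_j$. By~(\ref{third}), both $\sum_j|\xi_j|^3$ and the martingale $\sum_j(\xi_j^2-v_j)$ tend to zero in probability. Hence the enlarged record has likelihood ratio
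\begin{equation}
L(t)=\exp\big[(t-1)Y-\tfrac12(t-1)^2V+o_P(1)\big], \label{LAN}
\end{equation}
where $o_P(1)$ tends to zero in probability, uniformly for bounded $t$.

Lindeberg's argument gives the law of $Y$. For real $\theta$, define
\[
Q_j=\exp\Big[i\theta\sum_{l\le j}\xi_l-\frac{\theta^2}2\Big(V-\sum_{l\le j}v_l\Big)\Big].
\]
By Taylor's formula, the mean of $Q_j-Q_{j-1}$ given the past has modulus at most $|\theta|^3$ times the conditional mean of $|\xi_j|^3$. Moreover $Q_0=e^{-\theta^2V/2}$, while $Q_N$ and $e^{i\theta Y}$ have the same mean given $\vec n$. The pair $(V,Y)$ is tight, since $\langle Y^2\rangle=\langle V\rangle$. Along a subsequence it therefore converges in law to $(V_\infty,Y_\infty)$, where $\langle V_\infty\rangle\le1$ and, given $V_\infty$, the variable $Y_\infty$ is centered normal with variance $V_\infty$.

By~(\ref{hell}), for every fixed $M$ the shell contributes at least
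\[
[1-o(1)]\,2A\epsilon^{2-\lambda}\Big\langle\min_y\int_0^Mdt\;t^{-\lambda}(y-\sqrt t)^2L(t)\Big\rangle .
\]
The minimum is a nonnegative continuous functional of $L$. We apply Fatou's lemma as $N\to\infty$, and then monotone convergence as $M\to\infty$. Given $V_\infty$, the limit of~(\ref{LAN}) describes an observation of $t$ with Gaussian noise of variance $1/V_\infty$. Rescaling $t$ shows that its risk is $B_\lambda V_\infty^{\lambda/2-1}$, which is infinite if $V_\infty=0$. By Jensen's inequality this has mean at least $B_\lambda$. Since $X=2AB_\lambda\epsilon^{2-\lambda}$, the lower bound is proved.

%%%%%%%%%

We now construct the protocol. The bound~(\ref{menu}) suggests its form. The detectors should be told a cell that contains $\vec n$, and should spread their axes over the whole cell. Some of them will then be very well aligned by chance. The analyst, who knows $\vec n$ far better than the message conveys, can tell afterwards which ones they were.

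Let $\sigma$ be the uniform probability measure on unoriented axes, which we represent by a hemisphere. We cut the hemisphere into $K$ cells of equal area, each with diameter and perimeter at most $CK^{-1/2}$. To do so, map it onto a disk of radius $\sqrt K$ by Lambert's equal-area projection, draw the circles of radii $1,2,\dots,\lfloor\sqrt K\rfloor-1$, and cut each of the resulting regions into sectors of area $\pi$.

Fix a small $\eta>0$ and put $a=\eta^4/K$. The \emph{cap} of an axis $\vec v$ is the set of axes $\vec m$ with $(1-|\vec v\cdot\vec m|)/2\le a$. Let $\nu_k$ be the distribution that is uniform on cell $k$ with probability $1-\eta$, and otherwise uniform on the union of the caps of the points of that cell. This union has measure at most $C/K$. Finally, choose $0<\tau\le\eta$ such that $p\le2\tau$ has prior probability at most $\eta^6$.

In the first step, $N_0=\lceil\eta N\rceil$ copies are measured along independent isotropic axes. If $\vec m_j$ is the observed spin direction, then $\vec r_0=3\sum_j\vec m_j/N_0$ is unbiased for $\vec r$. Its error $\Delta=|\vec r_0-\vec r|$ obeys $\langle\Delta^2\rangle\le9/N_0$ and, by Hoeffding's inequality, ${\rm Prob}(\Delta>z)\le6e^{-cN_0z^2}$. Put $\vec n_0=\vec r_0/|\vec r_0|$ and $u=(1-\vec r\cdot\vec n_0)/2$. Since $|\vec n_0-\vec n|\le2\Delta/r$, we have
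\begin{equation}
0\le u-p=\tfrac14r|\vec n_0-\vec n|^2\le\min(\Delta,\Delta^2/r). \label{up}
\end{equation}
In the second step, the index $k$ of the cell containing $\pm\vec n_0$ is broadcast. The remaining $N_1=N-N_0$ copies are measured along independent axes drawn from $\nu_k$. These axes can be drawn beforehand for every $k$, so each menu consists of $K$ von Neumann measurements.

The analyst uses one of two estimators. The event $\Delta>\tau$ has exponentially small probability and will be ignored.

Suppose first that $|\vec r_0|\le1-2\tau$, so that $r\le1-\tau$. Here we use $1-f\le(R-r)^2/[2(1-r^2\vee R^2)]$. For constant $K$, the guess $R=|\vec r_0|$ contributes $O(1/N)$ to $1-F$, which is $o(X)$ when $\lambda\ge0$.

For $K\to\infty$, orient the axes towards $\vec n_0$. Their mean $\vec\mu$ under $\nu_k$ satisfies $|\vec\mu-\vec n_0|\le CK^{-1/2}$. With $\bar s$ the average of the $N_1$ outcomes $\pm1$, the guess is $\bar s+\vec r_0\cdot(\vec n_0-\vec\mu)$, truncated to $[0,1-\tau]$. Truncation can only reduce $|R-r|$. Before truncation, and given the first step, the variance is $[1-(\vec r\cdot\vec\mu)^2]/N_1$ and the bias is
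\[
-2(u-p)+(\vec r_0-\vec r)\cdot(\vec n_0-\vec\mu).
\]
By~(\ref{up}), the mean squared bias is $O(1/N)$ uniformly in $r$, and $o(1/N)$ for each $r>0$. Deviations of $R$ from $r$ by a fixed amount are exponentially rare. Dominated convergence then shows that this case contributes at most $[1+o(1)]/(2N_1)$.

Suppose now that $|\vec r_0|>1-2\tau$, so that $p\le u\le2\tau$. On the cap of $\vec n_0$ we have $\nu_k\ge\kappa\sigma$, where we set $\kappa=(1-\eta)K$ if the cap lies inside the cell and $\kappa=c\eta K$ otherwise. By isotropy, $\vec n_0$ is uniform and independent of $(p,u)$. By the perimeter bound, the second alternative has probability at most $C\eta^2$. Hence $H=N_1\kappa$ is independent of $(p,u)$, and
\begin{equation}
H\ge c\eta NK,\qquad\langle H^{-y}\rangle\le(1+C\eta)(NK)^{-y}\quad(0<y\le1). \label{H}
\end{equation}
We condition on $\kappa$ from here on.

The analyst discards all axes outside the cap, and discards those inside at random so that the retained ones have intensity exactly $\kappa\sigma$. Of these, only the outcomes $\vec m$ pointing away from $\vec n_0$ are kept, and $x=(1+\vec n_0\cdot\vec m)/2$ is recorded. Averaging over the azimuth of $\vec m$ about $\vec n_0$, we see that each copy independently yields either a number $x$ with density
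\begin{equation}
2\kappa\,q_u(x),\qquad0\le x\le a, \label{edge}
\end{equation}
or a blank, whose probability is at least $1/2$. This is a classical model, affine in the single parameter $u$, so its log-likelihood is concave. Let $\hat u$ be a maximum-likelihood estimate in $[0,2\tau]$, and put
\[
e=\sqrt{\hat u}-\sqrt u,\qquad\delta=[H\ln(N/K)]^{-1/2},\qquad G(u)=u\ln(1+a/u),\qquad D(u)=\frac1{HG(u\vee\delta)} .
\]
The function $G$ increases, so $D$ is nonincreasing. Also $2\ln(a/\delta)\sim\ln(N/K)$, so $D(0)\sim2\delta$. We need three facts about the model~(\ref{edge}). The logarithm that enters them is of the kind familiar from ``almost smooth'' statistical models~\cite{ih}.

({\em a\/}) For large $N$, all $u\le2\tau$ and all $z\ge1$, we have ${\rm Prob}[|e|\ge z\sqrt{D(u)}]\le2e^{-z^2/16}$. In particular $\langle e^2\rangle\le CD(u)$ and $\langle e^4\rangle\le CD(u)^2$.

({\em b\/}) If $u/\delta\to\infty$ and $u/a\to0$, then $\langle e^2\rangle\sim1/[8Hu\ln(a/u)]$.

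({\em c\/}) There is a statistic $\hat t$ that converges in law to $t+Z$ whenever $u/\delta\to t<\infty$.

To prove ({\em a\/}), take $v$ with $|\sqrt v-\sqrt u|=y$. The Hellinger affinity of one observation under $u$ and $v$ is at most $1-h$, where
\[
h=\kappa\int_0^a(\sqrt{q_u}-\sqrt{q_v})^2dx\ge\frac\kappa{16}(u-v)^2\ln\Big(1+\frac a{u\vee v}\Big)\ge\frac\kappa{16}\,y^2G(u\vee y^2).
\]
We used $1-2x\ge1/2$, $(u-v)^2\ge y^2(u\vee v)$ and $u\vee v\ge y^2$. If $v$ lies between $u$ and $\hat u$, concavity makes the likelihood at $v$ at least that at $u$. By Markov's inequality for the square root of their ratio, this has probability at most $e^{-N_1h}$. Thus ${\rm Prob}(|e|\ge y)\le2\exp[-Hy^2G(u\vee y^2)/16]$. Now set $y=z\sqrt{D(u)}$. If $u<\delta$, then $y^2\ge D(0)\ge\delta$. So $u\vee y^2\ge u\vee\delta$ in all cases, and ({\em a\/}) follows.

For ({\em b\/}) and ({\em c\/}), let $v/\delta\to\infty$, $v/a\to0$ and $u\le2v$. Let $\psi_v$ be the score of one observation at the parameter $v$. It equals $(1-2x)/q_v(x)$ on $[0,a]$ and has modulus at most $4\kappa a$ on the blank, so $|\psi_v|\le1/v$. Its Fisher information is $I(v)=2\kappa[\ln(a/v)+O(1)]$. Because the model is affine, under $u$ we have
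\[
\langle\psi_v\rangle=(u-v)I(v),\qquad\langle\psi_v^2\rangle=I(v)+O(\kappa).
\]
The second relation uses $|u-v|\int_0^adx/q_v^2\le C$. Since $v^2I(v)\to0$, the variance of $\psi_v$ is asymptotic to $I(v)$. Lindeberg's condition holds because $v^2N_1I(v)\sim2HvG(v)\ge2v/D(0)\to\infty$. Consequently
\begin{equation}
\tilde u_v=v+\frac{\sum_j\psi_v(x_j)}{N_1I(v)}\quad\text{satisfies}\quad\sqrt{2H\ln(a/v)}\,(\tilde u_v-u)\to Z\ \text{in law}. \label{clt}
\end{equation}
The choice $v=\delta\ln(N/K)$ and $\hat t=\tilde u_v/\delta$ proves ({\em c\/}). For ({\em b\/}), take $v=u+z/\sqrt{2H\ln(a/u)}$ with $z$ fixed, so that $v/u\to1$. By concavity, $\tilde u_v<v$ implies $\hat u<v$, and $\tilde u_v>v$ implies $\hat u>v$. Hence $\hat u$ has the same normal limit as in~(\ref{clt}). Expanding the square root gives ({\em b\/}), with uniform integrability supplied by ({\em a\/}).

For $\lambda\le0$ the analyst guesses $\hat p=\hat u$. For $\lambda>0$, fix $M\ge\eta^{-1/\lambda}$ and let $T_M=\min(T,\sqrt{3M})$. The guess is $\hat p=\delta\,T_M(\hat t)^2$ if $\hat u\le2M\delta$, and $\hat p=\hat u$ otherwise. Then
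\begin{equation}
(\sqrt{\hat p}-\sqrt u)^2\le\delta\big[T_M(\hat t)-\sqrt{u/\delta}\,\big]^2\,\mathbf 1_{u\le3M\delta}+Ce^2\,\mathbf 1_{u\ge M\delta\ {\rm or}\ \hat u>2M\delta}. \label{split}
\end{equation}
The only case to check is $\hat u\le2M\delta$ with $u>3M\delta$, where the left side is at most $u\le30e^2$.

It remains to average over the prior. By~(\ref{hell}),
\[
1-f\le2(1+C\eta)(\sqrt{\hat p}-\sqrt u)^2+\frac C\eta(u-p).
\]
By~(\ref{up}) and the choice of $\tau$, the last term contributes at most $C\eta^4/N$. In the first term, the states with $a\le p\le2\tau$ have $D(u)\le D(a)\le C/(\eta^5N)$, so they contribute at most $C\eta/N$. We are left with
\[
\Phi=2\int_0^{a}dp\,W\,\big\langle(\sqrt{\hat p}-\sqrt u)^2\,\mathbf 1_{u\le2\tau}\big\rangle .
\]
We will use $D(u)\le D(p)$ repeatedly. Note also that $N\delta$ grows as a power of $N$. By~(\ref{up}), therefore, $u-p\le\delta/\ln N$ except with a probability smaller than any power of $N$.

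If $\lambda<0$, then ({\em a\/}) gives $\Phi\le(C/H)\int_0^ap^{-\lambda-1}dp$. This is $o(1/N)$ when $K\to\infty$.

If $\lambda=0$, then ({\em b\/}) provides a fixed $M$ such that, for large $N$, $\langle e^2\rangle\le(1+\eta)/[8Hu\ln(a/u)]$ on $M\delta\le u\le a/M$. This bound decreases with $u$, so for $M\delta\le p\le a/(2M)$ we may replace $u$ by $p$. The other values of $p\le a$ contribute $O(1/H)$ by ({\em a\/}). Since $W\le6$,
\[
\Phi\le\frac{3(1+\eta)}{2H}\int_\delta^{a/3}\frac{dp}{p\ln(a/p)}+O(H^{-1})=[1+\eta+o(1)]\,\frac{3\ln\ln N}{2H}.
\]

If $\lambda>0$, we use~(\ref{split}). In its first term put $p=\delta t$. Truncating $T$ does not increase its error for $t\le3M$. By ({\em c\/}) and bounded convergence, this term contributes at most $[1+o(1)]\,2AB_\lambda\delta^{2-\lambda}$ to $\Phi$.

The second term has mean at most $CD(p\vee M\delta)$. For $u\ge M\delta$ this is ({\em a\/}). For $u<M\delta$, the event $\hat u>2M\delta$ forces $e^2\ge M\delta/6$, so the mean is at most $C\langle e^4\rangle/(M\delta)\le C\delta/M\le CD(M\delta)$. Splitting the integral over $p$ at $M\delta$ and at $\sqrt{aM\delta}$, we find for large $N$
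\[
\int_0^adp\,W\,D(p\vee M\delta)\le\frac{C(M\delta)^{-\lambda}}{H\ln(a/M\delta)}\le C\eta\,\delta^{2-\lambda}.
\]

We now average over $\kappa$ using~(\ref{H}) and add the contributions. The result is $1-F\le[1+C\eta+o(1)]\,[1/(2N)+X]$ for $\lambda\ge0$. The same holds with $X=0$ for $\lambda<0$ and $K\to\infty$. Since $\eta$ is arbitrary, ({\em i\/})--({\em iii\/}) are proved.

%%%%%%%%%

The same threshold governs the estimation of the whole state. For a guess $R\vec n_0$, the Uhlmann infidelity is $\frac12(1-f)+\frac12rR(1-\vec n\cdot\vec n_0)$. The second term is nonnegative for every protocol. For ours it is at most $u-p$, whose mean is at most $C/(\eta N)$ by~(\ref{up}). Hence, for $\lambda\ge0$, full estimation has optimal infidelity $O(1/N)$ if and only if $\liminf K/K^*>0$, and its optimal infidelity is asymptotic to $X/2$ when $K/K^*\to0$. In particular, the best nonadaptive separable protocol has infidelity asymptotic to
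\[
\frac4\pi\,\frac{B_{1/2}}{(N\ln N)^{3/4}}\quad\text{(Bures)},\qquad\frac{3\ln\ln N}{4N}\quad\text{(hard sphere)}.
\]
The $N^{-3/4}$ law of three-axis tomography~\cite{local,gap} is therefore beaten, by a factor of order $(\ln N)^{3/4}$, with no feedback at all.

Knowing that $\vec n$ lies on the equator does not change~(\ref{joint})~\cite{source}, but it does change the feedback required. For $\vec n$ uniform on the equator and the same $w(r)$, statement ({\em i\/}) holds with
\begin{equation}
K^*=\begin{cases}1,&\lambda<1/2,\\ \ln N,&\lambda=1/2,\\ N^{(2\lambda-1)/(4-2\lambda)},&1/2<\lambda<1.\end{cases} \label{eq}
\end{equation}
To see this, we may assume $K\le N^\gamma$ with $\gamma<1/2$. Put $X'=(\ln N)/(NK)$ for $\lambda=1/2$, and $X'=(NK)^{-2(2-\lambda)/3}$ for $\lambda>1/2$. The condition $K/K^*\to\infty$ then reads $NX'\to0$.

For necessity, project each outcome vector on the plane and write it as a mixture of two equatorial unit vectors. This reduces the menus to equatorial ones. Now $x$ has density $1/[\pi\sqrt{x(1-x)}]$, and bounding the maximum over the menu by the sum gives $J\le CNK/\sqrt p$. This excludes constant $K$, as before. For $\lambda\ge1/2$, insert this bound in~(\ref{vT}), with a cutoff of unit slope in $\ln p$ supported on $[M(NK)^{-2/3},1/\ln N]$. The first term is at least $cM^{1/2-\lambda}X'$ and the second is at most $CM^{-1-\lambda}X'$. For a large fixed $M$, the shell thus adds a positive multiple of $X'$ to the contribution $[1-o(1)]/(2N)$ of the other states.

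For sufficiency, run the protocol in the plane, with $\vec r_0=2\sum_j\vec m_j/N_0$, with $K$ equal arcs as cells, with $a=\eta^4/K^2$, and with $\hat p=\hat u$. The density~(\ref{edge}) acquires a factor $1/[\pi\sqrt{x(1-x)}]$. The proof of ({\em a\/}) goes through, up to constants, with $G(u)=\sqrt{\min(u,a)}$ and $\delta=H^{-2/3}$. Then $\Phi\le C\int_0^aWD\,dp$ is $O(X')$ for $\lambda\ge1/2$, and $o(1/N)$ for $\lambda<1/2$. The other contributions obey the same bounds as before, which proves~(\ref{eq}).

%%%%%%%%%

To conclude, the feedback that lets separable measurements match joint ones can be counted sharply, and it is set by the weight that the prior gives to nearly pure states. It is a fixed fraction of $\log_2N$ bits if the prior density diverges there, a triple logarithm if the density has a positive limit, and any diverging number of bits if it vanishes. Further adaptive rounds bring no gain at leading order. Most of the precision about $\vec n$ is needed only by the analyst, and never has to reach the detectors.

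We have not found the limit of $N(1-F_{N,K})$ for fixed $K$ and $\lambda<0$, where the shapes of the cells should matter, nor the exact constants in the equatorial case. The corresponding thresholds for the spectrum of a higher-dimensional state also remain open.

\begin{thebibliography}{99}
\bibitem{source} E.~Bagan, M.~A.~Ballester, R.~Mu\~noz-Tapia, and O.~Romero-Isart, Phys. Rev. Lett. \textbf{95}, 110504 (2005).
\bibitem{gm} R.~D.~Gill and S.~Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{local} E.~Bagan, M.~Baig, R.~Mu\~noz-Tapia, and A.~Rodriguez, Phys. Rev. A \textbf{69}, 010304 (2004).
\bibitem{gap} E.~Bagan, M.~A.~Ballester, R.~D.~Gill, R.~Mu\~noz-Tapia, and O.~Romero-Isart, Phys. Rev. Lett. \textbf{97}, 130501 (2006).
\bibitem{mahler} D.~H.~Mahler \emph{et al.}, Phys. Rev. Lett. \textbf{111}, 183601 (2013).
\bibitem{fbk} C.~Ferrie and R.~Blume-Kohout, arXiv:1503.03100.
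\bibitem{chen} S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke, arXiv:2206.05265.
\bibitem{lee} J.~Lee and C.~Wadhwa, arXiv:2609.40248.
\bibitem{zhu} H.~Zhu, Phys. Rev. A \textbf{90}, 012115 (2014).
\bibitem{ln} A.~Lowe and A.~Nayak, arXiv:2207.14438.
\bibitem{atv} A.~Ac\'{\i}n, R.~Tarrach, and G.~Vidal, Phys. Rev. A \textbf{61}, 062307 (2000).
\bibitem{zs} K.~\.Zyczkowski and H.-J.~Sommers, J. Phys. A \textbf{34}, 7111 (2001).
\bibitem{vt} A.~A.~Borovkov and A.~I.~Sakhanenko, Probab. Math. Statist. \textbf{1}, 185 (1980); R.~D.~Gill and B.~Y.~Levit, Bernoulli \textbf{1}, 59 (1995). For its use in quantum estimation see Ref.~\cite{gm} and R.~D.~Gill, arXiv:math/0512443.
\bibitem{ih} I.~A.~Ibragimov and R.~Z.~Has'minskii, \emph{Statistical Estimation: Asymptotic Theory} (Springer, New York, 1981). The use of Hellinger affinities to bound the tails of a maximum-likelihood estimate also follows this book.
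\end{thebibliography}

\end{document}
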